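# Superposed measurements: The optimal cost of adaptive compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica formulas describe linear estimation when the measurement matrix is drawn in advance. We determine the cost of recovering a sparse signal when every row may be chosen freely after the earlier measurements have been seen.

First, take an i.i.d. binary signal of density $\rho=k/n\to0$, rows of norm at most one, and Gaussian noise of variance $\Delta$. If $\rho/\Delta\to\infty$ and $k/\ln(1/\Delta)\to\infty$, the optimal normalized error decreases linearly and vanishes at $2k\ln(1/\rho)/\ln(1/\Delta)$ measurements. In particular $(2+o(1))k$ measurements suffice, however slowly the signal-to-noise ratio diverges.

Second, take an arbitrary signal in $\mathbb R^n$, exact measurements, and the $\ell_2/\ell_2$ guarantee with constant approximation factor and constant success probability. For every $k$ and $n$, the optimal number of measurements is of order
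$$\frac{k\Lambda}{\ln(2\min\{k,\Lambda\})},\qquad \Lambda=1+\frac{\ln\ln n}{\ln 2k}.$$
It is $O(k)$ exactly when $k$ is at least a power of $\ln n$. This closes the gap between the upper bound $O(k\ln\ln(n/k))$ and the lower bound $\Omega(k+\ln\ln n)$, neither of which is tight in general.

## 1 Introduction

Many predictions of statistical physics for random linear estimation are now theorems. For Gaussian matrices, the replica formula for the mutual information was proved in [2, 3], and then by the shorter adaptive interpolation argument of Barbier and Macris [1]. It has been extended to other ensembles [4]. The weak-noise thresholds are known [5], as is the all-or-nothing transition of very sparse signals [6].

In these works the matrix is drawn before any data are seen. In [1] the observation is split into many weak ones, each tuned after its predecessors, but this freedom belongs only to the proof. We ask what the fundamental limits become when the experimenter has it.

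Adaptive measurements are much less understood. Selection from a random pool has been studied with the replica method [7]. For freely chosen rows, sequential schemes lower the required signal strength [8, 9], and limits on the gain are given in [10, 11].

The basic question is how many measurements are needed to recover $k$ large coordinates out of $n$. Indyk, Price and Woodruff [12] showed that $O(k\ln\ln(n/k))$ adaptive measurements suffice, in place of $k\ln(n/k)$. The dependence on the accuracy was improved in [13]. Price and Woodruff [14] proved that $\Omega(\ln\ln n)$ measurements are needed, which settles the case of bounded $k$. Kamath and Price [15] obtained nearly matching bounds for a constant number of rounds and a restricted range of $k$. With unlimited rounds, the best bounds known to us are $O(k\ln\ln(n/k))$ and $\Omega(k+\ln\ln n)$.

In this paper we answer the question in two settings. For sparse binary signals in the noisy linear model, at diverging signal-to-noise ratio, Theorem 1 gives the limiting optimal error with its sharp constant. For arbitrary signals, Theorem 2 gives the optimal number of measurements up to an absolute factor, for all $k$ and $n$.

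The idea behind both upper bounds is as follows. As the search for one coordinate narrows, its signal-to-noise ratio grows. An advanced search can therefore use the leading digits of a measurement and leave the trailing digits to searches that started later. If the searches are staggered, one measurement serves many of them.

The obstacle is that the leading terms must be removed before the trailing ones can be read. For binary signals this is done by modular arithmetic. An unknown real amplitude, however, hides everything below it until it has been measured more precisely. This forces a delay, and the lower bound of Theorem 2 shows that no scheme avoids it.

Our proofs do not use interpolation, but they borrow other ideas. The search for one coordinate by repeated hashing is from [12], and the reduction from $k$ coordinates to one follows [12, 17]. Superposition with successive cancellation is classical [16]. Bounding the energy aimed at a coordinate by what is known of its position goes back to [14]. Comparison with a random half of the vectors is borrowed from [18], and counting over dyadic time windows from [19]. The new elements are the superposition of searches at different stages and the analysis of the resulting delay.

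Section 2 introduces the method on binary signals. Section 3 treats arbitrary signals, using three lemmas that are proved in sections 4 and 5.

## 2 Superposed measurements: Main ideas

Norms are Euclidean. All strategies are measurable and may use an independent random seed. Letters introduced in a proof are local to it.

### 2.1 Sparse binary linear estimation: Setting and main result

Let $\mathbf S\in\{0,1\}^n$ have i.i.d. components of mean $\rho$, and put $k=\rho n$. We observe
$$Y_t=\boldsymbol\phi_t\cdot\mathbf S+Z_t\sqrt\Delta,\qquad \|\boldsymbol\phi_t\|\le1,\qquad t=1,\dots,m, \tag{1}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$. The row $\boldsymbol\phi_t$ is any function of $Y_1,\dots,Y_{t-1}$ and the seed. The normalization is that of [1], where the rows have i.i.d. $\mathcal N(0,1/n)$ entries and the signal-to-noise ratio is $\rho/\Delta$.

Let $\mathrm{mmse}(m)$ be the infimum of $k^{-1}\mathbb E\|\mathbf S-\widehat{\mathbf S}\|^2$ over all strategies and estimators. Define
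$$m_c=\frac{2k\ln(1/\rho)}{\ln(1/\Delta)}.$$

**Theorem 1 (Optimal adaptive error).** *Let $n\to\infty$, with $\rho$ and $\Delta$ depending on $n$ in such a way that*
$$\rho\to0,\qquad \rho/\Delta\to\infty,\qquad k/\ln(1/\Delta)\to\infty. \tag{2}$$
*If $m/m_c\to x\in(0,\infty)$, then $\mathrm{mmse}(m)\to\max\{1-x,0\}$.*

*Proof.* Combine Proposition 1 of section 2.3 with Proposition 2 of section 2.4. ∎

**Remark 1 (The gain from adaptivity).** For rows fixed in advance, section 2.4 shows that a vanishing error requires at least $(2-o(1))k\ln(1/\rho)/\ln(1+\rho/\Delta)$ measurements. This is the threshold that appears in [6]. Adaptivity thus replaces the ratio $\rho/\Delta$ by $1/\Delta$. When $\ln(\rho/\Delta)=o(\ln(1/\rho))$, we have $m_c\sim2k$ and the gain is unbounded.

### 2.2 Reading many answers from one measurement

Fix $\eta\in(0,1)$ and an integer $B\ge2$. Put $Q=8B$ and $\lambda=\sqrt{\Delta/\eta}$.

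A *question* consists of a set $T$ of coordinates and a function $f:T\to\{0,\dots,B-1\}$. Its *answer* is $c=\sum_{i\in T}f(i)S_i$. Its *load* is $n(T)=\sum_{i\in T}S_i$.

Place questions $(T_p,f_p)$ with disjoint sets at distinct positions $p\in\{0,1,\dots\}$. Measure the row $\lambda\sum_pQ^pf_p$, which gives
$$Y=\lambda\sum_pQ^pc_p+Z\sqrt\Delta .$$
Let $\widehat c_p$ be the integer nearest to $Y/(\lambda Q^p)$, reduced modulo $Q$.

**Lemma 1 (Misread answers).** *Given the signal and the questions, the expected number of questions with $\widehat c_p\ne c_p$ is at most*
$$17\eta+\sum_pn(T_p)\mathbf 1\{n(T_p)\ge2\}.$$

*Proof.* The positions above $p$ contribute a multiple of $Q$ to $Y/(\lambda Q^p)$. If $n(T_q)\le p-q$ for all $q<p$, the positions below $p$ contribute at most $B\sum_{j\ge1}jQ^{-j}<1/4$. If also $n(T_p)\le1$ and $|Z|\sqrt\eta\,Q^{-p}\le1/4$, then $\widehat c_p=c_p$.

A set of load $j\ge2$ violates the load conditions at no more than $j$ positions. By Chebyshev's inequality, the noise condition fails on average at no more than $16\eta\sum_{p\ge0}Q^{-2p}\le17\eta$ positions. ∎

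### 2.3 Upper bound

Choose $B$ so large that $Q\le B^{1+\eta}$. Let $L$ be the largest integer such that $N=B^L$ satisfies $\rho N\le\eta$. Cut the coordinates into blocks of size $N$, padding the last block with zeros. There are at most $Bk/\eta+1$ blocks. View each block as a $B$-ary tree whose *cells* at depth $\ell$ have size $B^{L-\ell}$.

**Counting.** We first ask the question $f\equiv1$ of every block. Since $\lambda^2N\le\Delta/\rho$, a row of norm at most one can hold $\lfloor\ln(\rho/\Delta)/(2\ln Q)\rfloor$ such questions. This step takes $O(1+k/\ln(\rho/\Delta))$ measurements. That is $o(m_c)$, because $m_c\to\infty$ and
$$\frac{2k}{m_c\ln(\rho/\Delta)}=\frac1{\ln(\rho/\Delta)}+\frac1{\ln(1/\rho)}\to0 .$$

**Locating.** Keep the blocks whose load was read as 1, up to a maximum of $\lceil k\rceil$ blocks. In each we descend the tree. The question asked of the current cell assigns to each coordinate the index of the child containing it. We move to the child indicated by the reading, or to any child if the reading is out of range. The estimate $\widehat{\mathbf S}$ is the indicator of the leaves reached.

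To schedule these questions, put
$$\tau_c=\frac{m_c}k,\qquad a=\Big\lceil\frac{16}\eta\Big\rceil,\qquad b=\Big\lfloor \frac a{(1+\eta)^2\tau_c}\Big\rfloor,\qquad \tau=\frac ab .$$
For large $n$ we have $\tau_c\le2$, and therefore $(1+\eta)^2\tau_c\le\tau\le(1+\eta)^3\tau_c$.

We work in rounds of $a$ measurements. In each round a new group of $b$ blocks starts, while any remain, and every unfinished group descends one step. Block $i\in\{0,\dots,b-1\}$ of the group at depth $\ell$ receives the number $q=b\ell+i$. Its question goes into measurement $q\bmod a$, at position $\lfloor q/a\rfloor$.

This takes at most $\tau\lceil k\rceil+a(L+1)$ measurements. The last condition in (2) gives $L=o(m_c)$. So for large $n$ the two steps together take at most $(1+\eta)^4m_c$ measurements.

**The norm constraint.** A question at position $p$ has depth at least $\tau p-1$, and $p\le L/\tau$. Hence every row of the locating step satisfies
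$$\|\boldsymbol\phi\|^2\le\frac{B^3}\eta\sum_{0\le p\le L/\tau}\Delta N B^{(2+2\eta-\tau)p}. \tag{3}$$
With $\theta=\tau p/L\in[0,1]$, the summand equals $(\Delta N)^{1-\theta}(\Delta N^{(2+2\eta)/\tau})^\theta$. Since $N\le1/\rho$ and $\rho^{2/\tau_c}=\Delta$,
$$\Delta N^{(2+2\eta)/\tau}\le\Delta^{\eta/(1+\eta)}\le\Delta^{\eta/2},\qquad \Delta^\theta\le B^{-2p}.$$
The summand is therefore at most $\max\{\Delta/\rho,\Delta^{\eta/4}\}B^{-\eta p/2}$. The right side of (3) tends to zero, so the rows are admissible for large $n$.

**The error.** For a fixed set $T$ we have $\mathbb E[n(T)\mathbf 1\{n(T)\ge2\}]\le(\rho|T|)^2$. Summed over all cells at depth $\ell$, with the padding omitted, this is at most $\eta kB^{-\ell}$. Each block is questioned at most twice and each other cell at most once. By Lemma 1, the number $F$ of misread answers satisfies $\mathbb EF\le C\eta k$, with $C$ absolute.

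A block of load $j\ge2$ contributes at most $2j$ to the squared error. Any other block contributes at most 2. It contributes nothing unless one of its answers was misread or it was discarded because of the cap $\lceil k\rceil$. The expected number discarded is at most $\sqrt k+\mathbb EF$. Altogether $\mathbb E\|\mathbf S-\widehat{\mathbf S}\|^2\le C'\eta k$ for large $n$, with $C'$ absolute.

Now apply the scheme to a fraction $x'=\min\{1,x/(1+\eta)^5\}$ of the coordinates, and estimate the others by zero. For large $n$ this uses at most $m$ measurements and has normalized error at most $1-x'+C'\eta+o(1)$. Letting $\eta\to0$ proves the following.

**Proposition 1 (Upper bound).** *Under the hypotheses of Theorem 1, $\limsup\mathrm{mmse}(m)\le\max\{1-x,0\}$.*

### 2.4 Lower bound

A measurement can carry much information only in a direction of large posterior variance, and it uses that variance up. To make this precise, fix the seed. Let $\mathbf M_t$ be the posterior mean after $t$ measurements. Let $V_t$ be the variance of $\boldsymbol\phi_t\cdot\mathbf S$ given $Y_1,\dots,Y_{t-1}$.

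Since $Y_t$ estimates $\boldsymbol\phi_t\cdot\mathbf S$ with mean-square error $\Delta$,
$$\mathbb E\|\mathbf M_t-\mathbf M_{t-1}\|^2\ge\mathbb E\big[(\boldsymbol\phi_t\cdot(\mathbf M_t-\mathbf M_{t-1}))^2\big]\ge\mathbb EV_t-\Delta .$$
Martingale increments are orthogonal, so $\sum_t\mathbb EV_t\le k+m\Delta$. The Gaussian entropy bound and Jensen's inequality give
$$I(\mathbf S;\mathbf Y)\le\frac12\sum_t\mathbb E\ln\Big(1+\frac{V_t}\Delta\Big)\le\frac m2\ln\Big(2+\frac k{m\Delta}\Big). \tag{4}$$

For $p\in[0,1]$, split $p\ln(p/\rho)$ using $p=p^2+p(1-p)$. The inequality $z\ln z\ge-1/e$ then yields
$$p\ln(p/\rho)\ge p^2\ln(1/\rho)-(p+\rho)/e .$$
Let $p_i$ be the components of $\mathbf M_m$. The $S_i$ are independent, and $\mathbb E[(1-p_i)\ln\frac{1-p_i}{1-\rho}]\ge0$ by Jensen's inequality. Therefore
$$I(\mathbf S;\mathbf Y)\ge\sum_iI(S_i;\mathbf Y)\ge\sum_i\mathbb E\Big[p_i\ln\frac{p_i}\rho\Big]\ge\big(k-\mathbb E\|\mathbf S-\mathbf M_m\|^2\big)\ln\frac1\rho-k. \tag{5}$$

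If $m/m_c\to x$, then $k/m=O(\ln(1/\Delta))$. The right side of (4) is then $(x+o(1))k\ln(1/\rho)$. Comparing with (5), we obtain:

**Proposition 2 (Lower bound).** *Under the hypotheses of Theorem 1, $\liminf\mathrm{mmse}(m)\ge\max\{1-x,0\}$.*

For rows fixed in advance, $\mathbb EV_t\le\rho$. Inserting this in (4) gives the bound quoted in Remark 1.

## 3 Application to arbitrary signals

### 3.1 Stable sparse recovery: Setting and main result

Now $\mathbf s\in\mathbb R^n$ is arbitrary, with $n\ge3$, and $k\in\{1,\dots,n\}$. The measurements $y_t=\boldsymbol\phi_t\cdot\mathbf s$ are exact and the rows are chosen adaptively. The noise is the tail of the signal, of size
$$\sigma_k(\mathbf s)=\min\{\|\mathbf s-\mathbf x\|:\ \mathbf x\text{ is }k\text{-sparse}\}.$$

A *$(k,\varepsilon)$-scheme* is a randomized strategy that returns a $k$-sparse vector $\widehat{\mathbf s}$ such that, for every $\mathbf s$,
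$$\mathbb P\big[\|\mathbf s-\widehat{\mathbf s}\|\le(1+\varepsilon)\sigma_k(\mathbf s)\big]\ge9/10 .$$
Let $m^*(n,k)$ be the least $m$ for which some $(k,1)$-scheme always uses at most $m$ measurements. For real $K\ge1$ define
$$\Lambda(n,K)=1+\frac{\ln\ln n}{\ln2K},\qquad \Psi(n,K)=\frac{K\Lambda(n,K)}{\ln\big(2\min\{K,\Lambda(n,K)\}\big)} .$$

**Theorem 2 (Optimal number of adaptive measurements).** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $1\le k\le n$,*
$$c\,\Psi(n,k)\le m^*(n,k)\le C\,\Psi(n,k).$$
*Moreover, for every $\varepsilon\in(0,1]$ there is a $(k,\varepsilon)$-scheme with at most $C\,\Psi(n,k/\varepsilon)$ measurements.*

*Proof.* See Proposition 3 in section 3.2 and Proposition 4 in section 3.3. ∎

**Remark 2 (Two ranges of sparsity).** For fixed $\delta>0$, the theorem gives
$$m^*(n,k)\asymp k\quad\text{if }k\ge(\ln n)^\delta,\qquad m^*(n,k)\asymp\frac{k\ln\ln n}{(\ln2k)^2}\quad\text{if }k\le\ln\ln n .$$
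The first estimate removes the factor $\ln\ln(n/k)$ of [12]. The second contains the bound of [14], and at $k=\lfloor\ln\ln n\rfloor$ it is much larger than $k+\ln\ln n$. In general, $m^*(n,k)=O(k)$ if and only if $\ln\ln n=O(\ln2k)$. We do not determine the constants, and we prove no lower bound in $\varepsilon$.

### 3.2 Upper bound

Disjoint sets of coordinates will be called *buckets*. A coordinate $i$ *$\kappa$-dominates* its bucket $U$ if $s_i\ne0$ and $\|\mathbf s_{U\setminus\{i\}}\|\le\kappa|s_i|$. The following lemma is proved in section 4.

**Lemma 2 (Simultaneous search).** *There are absolute constants $\kappa,C>0$ with the following property. Given $K$ buckets, a randomized procedure makes at most $C\Psi(n,K)$ adaptive measurements and returns at most one coordinate per bucket. For every signal, each coordinate that $\kappa$-dominates its bucket is returned with probability at least $1-10^{-4}$.*

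We run rounds $r=0,\dots,R-1$, where $R=\lfloor\log_8k\rfloor+1$. In round $r$, the coordinates not yet returned are assigned independently and uniformly to
$$K_r=\lceil C_02^{-r}k/\varepsilon\rceil$$
buckets, and Lemma 2 is applied. Here $C_0$ is a large absolute constant. At the end we measure every returned coordinate directly and keep the $k$ largest in absolute value.

Each $K_r$ lies between $(k/\varepsilon)^{2/3}$ and $2C_0k/\varepsilon$. In this range $\Psi(n,K)/K$ varies by a bounded factor. Since $\sum_rK_r=O(k/\varepsilon)$, the total number of measurements is $O(\Psi(n,k/\varepsilon))$.

To check correctness, let $H$ index the $k$ largest entries of $\mathbf s$ in absolute value. Put $\sigma=\sigma_k(\mathbf s)$ and $\theta_r=2^r\varepsilon\sigma^2/k$. We use the following notation.

- $A_r$ is the set of $i\in H$ not returned before round $r$ and satisfying $s_i^2>\theta_r$.
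- $N_0=k$, and $N_{r+1}$ is the number of elements of $A_r$ missed in round $r$. Thus $|A_r|\le N_r$.
- $\mathcal G_r$ is the event that $N_j\le8^{-j}k$ for all $j\le r$.

Consider an element of $H\setminus A_r$ not returned before round $r$. It is counted in $N_j$, where $j\le r$ is the first index with $s_i^2\le\theta_j$. On $\mathcal G_r$, the total squared norm of these elements is therefore at most
$$\sum_{j\le r}N_j\theta_j\le2\varepsilon\sigma^2. \tag{6}$$
So on $\mathcal G_r$ the remaining coordinates outside $A_r$ have squared norm at most $3\sigma^2$.

Condition on a past in $\mathcal G_r$ and take $i\in A_r$. It shares its bucket with another element of $A_r$ with probability at most $1/C_0$. By Markov's inequality, the coordinates outside $A_r$ put more than $\kappa^2s_i^2$ of squared norm in its bucket with probability at most $3/(C_0\kappa^2)$. For large $C_0$, coordinate $i$ is thus missed with probability at most $10^{-3}$.

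By induction, $\mathbb E[N_{r+1}\mathbf 1_{\mathcal G_r}]\le10^{-3(r+1)}k$. Markov's inequality gives $\mathbb P[\mathcal G_R^c]\le\sum_{r\ge1}0.008^r<0.01$.

On $\mathcal G_R$ we have $N_R=0$, so (6) bounds the squared norm of all elements of $H$ that were never returned. Keeping the $k$ largest returned entries is at least as good as keeping those in $H$. Hence $\|\mathbf s-\widehat{\mathbf s}\|^2\le(1+2\varepsilon)\sigma^2$, and we have shown:

**Proposition 3 (Upper bound).** *For $\varepsilon\in(0,1]$ there is a $(k,\varepsilon)$-scheme with $O(\Psi(n,k/\varepsilon))$ measurements.*

### 3.3 Lower bound

We always have $m^*\ge k$. Indeed, a Gaussian vector supported on $k$ fixed coordinates must be recovered exactly, and fewer than $k$ measurements leave a posterior without atoms. This proves the bound when $n$ is bounded or $k\ge\ln n$.

We may therefore assume that $n$ is large and $k<\ln n$. We may also assume $m^*\le(\ln n)^2$, since otherwise $m^*\ge\Psi(n,k)$.

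**Reduction to a Bayesian model.** Put
$$N=\lfloor n/k\rfloor,\qquad \beta_0=\sqrt{\ln N},\qquad \mu^2=Ne^{\beta_0}.$$
Take $k$ blocks of $N$ coordinates, and write $(j,i)$ for coordinate $i$ of block $j$. Let $\mathbf X$ have the entry $\mu U_j$ at $(j,J_j)$ for each $j$, and zeros elsewhere. The $J_j$ are uniform, the $U_j$ are $\mathcal N(0,1)$, and all are independent. Run an optimal scheme on $\mathbf s=\mathbf X+\mathbf W$, where $\mathbf W$ is an independent standard Gaussian vector.

When the scheme succeeds, $\|\widehat{\mathbf s}-\mathbf X\|\le3\|\mathbf W\|$. With probability $1-o(1)$ we also have $\mu\min_j|U_j|>6\|\mathbf W\|$, because $k^{3/2}e^{-\beta_0/2}\to0$. On both events, the largest entry of $|\widehat{\mathbf s}|$ in block $j$ is at $J_j$, for every $j$. Fix a seed for which all the $J_j$ are found in this way with probability at least $1/2$.

By the Gram–Schmidt procedure we may take the rows to be orthonormal. The variables $\boldsymbol\phi_t\cdot\mathbf W$ are then i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf X$. The observations become
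$$Y_t=\sum_{j=1}^kU_jv_{t,j}+Z_t,\qquad v_{t,j}=\mu\,\phi_t(j,J_j),\qquad\|\boldsymbol\phi_t\|=1. \tag{7}$$
Append $k$ more observations of the form (7), with fresh noise, whose rows are the coordinate vectors at the estimated positions. The total is $m=m^*+k\le2m^*$. Note that $\ln m=o(\beta_0)$.

**Spent and visible energy.** Let $\mathbf v_j=(v_{1,j},\dots,v_{t,j})^{\mathsf T}$, with the dependence on $t$ understood. Let $H$ be a uniformly random subset of $\{1,\dots,k\}$, independent of everything else. Define
$$D_j(t)=\|\mathbf v_j\|^2,\qquad \Gamma_j(t)=\mathbf v_j^{\mathsf T}\Big(I+\sum_{i\in H\setminus\{j\}}\mathbf v_i\mathbf v_i^{\mathsf T}\Big)^{-1}\mathbf v_j,\qquad G_j(t)=\ln(1+\Gamma_j(t)).$$
The quantity $D_j$ is the energy spent on spike $j$. The quantity $\Gamma_j\le D_j$ is the part still visible through the unknown amplitudes in $H$. It does not depend on whether $j\in H$.

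For a positive definite matrix $\Sigma$ we have $\mathbf v^{\mathsf T}\Sigma^{-1}\mathbf v=\max_{\mathbf z\ne0}(\mathbf z\cdot\mathbf v)^2/\mathbf z^{\mathsf T}\Sigma\mathbf z$. This shows that $\Gamma_j(t)$ is non-decreasing in $t$. Taking $\mathbf z$ supported on one appended observation shows that
$$\Gamma_j(m)\ge\mu^2>N\quad\text{for all }j\text{, whenever all positions are found.} \tag{8}$$

Say that spike $j$ is *exposed* in a time window $(t_0,t_1]$ if
$$1+\Gamma_j(t_1)>2k\big(1+D_j(t_0)\big).$$
It is then exposed in every larger window. The next two lemmas are proved in section 5.

**Lemma 3 (A short window exposes few spikes).** *For fixed $0\le t_0<t_1\le m$, the expected number of spikes exposed in $(t_0,t_1]$ is at most $4(t_1-t_0)$.*

**Lemma 4 (Aiming requires visible energy).** *Let $\beta>0$ and $\beta'\ge4\beta_0$. Let $T_j$ be the first time at which $G_j>\beta$, or $\infty$ if there is none. Let $g_t(\beta)$ be the largest $G_j(t)$ not exceeding $\beta$, or $0$ if there is none. Then, for large $n$,*
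$$\mathbb E\,\#\{j:\ T_j\le m,\ D_j(T_j)>e^{\beta'}\}\le\frac4{\beta'}\sum_{t=1}^m\big(\beta_0+\mathbb E\,g_t(\beta)\big).$$

**Counting scales.** Put
$$R=96\min\{m/k,\,k\},\qquad \beta_\ell=R^\ell\beta_0,\qquad L=\lfloor\ln\beta_0/\ln R\rfloor,$$
so that $\beta_L\le\ln N$. We claim that
$$kL\le268\,m\log_2(2k). \tag{9}$$

Assume $L\ge1$, and let $T_{j,\ell}$ be the first time at which $G_j>\beta_\ell$. Consider the pairs $(j,\ell)$ with $0\le\ell<L$ and $T_{j,\ell+1}\le m$. By (8), their expected number is at least $kL/2$. Call such a pair a *jump* if $D_j(T_{j,\ell})>e^{\beta_{\ell+1}/2}$, and a *step* otherwise.

To count jumps, apply Lemma 4 with $\beta=\beta_\ell$ and $\beta'=R\beta_\ell/2$, and sum over $\ell$. We have
$$\sum_{\ell<L}\frac{\beta_0}{\beta_\ell}\le2,\qquad \sum_{\ell<L}\frac{g_t(\beta_\ell)}{\beta_\ell}\le\min\{L,2k\}.$$
For the second bound, each term is at most 1, and each spike contributes at most a geometric series of sum 2. The expected number of jumps is therefore at most
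$$\frac{24m}R\min\{L,2k\}\le\frac{kL}4+m .$$

If $(j,\ell)$ is a step, then
$$2k\big(1+D_j(T_{j,\ell})\big)\le e^{\beta_{\ell+1}}<1+\Gamma_j(T_{j,\ell+1}).$$
So the interval $(T_{j,\ell},T_{j,\ell+1}]$ is nonempty, and spike $j$ is exposed in it. For a given $j$ these intervals are disjoint. In particular, at most $2m$ steps in all have length greater than $k/2$.

Every other step has length in $(w/2,w]$ for some power of two $w\le k$. It then lies in one of the windows
$$\big(iw,\ \min\{(i+2)w,m\}\big],\qquad 0\le i<m/w .$$
There are at most $2m/w$ such windows. By Lemma 3, each exposes at most $8w$ spikes on average. Each contains at most four steps of this length for any one spike. So the expected number of steps with length in $(w/2,w]$ is at most $64m$.

Adding these counts gives
$$\frac{kL}2\le\frac{kL}4+3m+64m\log_2(2k),$$
which proves (9).

Finally, $\frac13\ln\ln n\le\ln\beta_0<(L+1)\ln R$. Write $\Lambda=\Lambda(n,k)$. Then (9) implies
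$$\Lambda\le C\,\frac mk\ln\big(96\min\{m/k,k\}\big).$$
Either $m/k\ge\Lambda$, or the logarithm is at most $7\ln(2\min\{k,\Lambda\})$. In both cases we conclude:

**Proposition 4 (Lower bound).** *There is an absolute constant $c>0$ such that $m^*(n,k)\ge c\,\Psi(n,k)$.*

## 4 Searching many buckets at once

This section proves Lemma 2. Write $\Lambda=\Lambda(n,K)$ and put
$$g=\max\big\{2,\big\lfloor\sqrt{\min\{K,\Lambda\}}\big\rfloor\big\},\qquad d=1+\big\lfloor\tfrac12\log_2K\big\rfloor .$$
Let $B$ be a large absolute integer. For *levels* $\ell\ge1$ define
$$g_\ell=\min\{g,\ell+1\},\qquad P_\ell=140g_\ell,\qquad B_1=B,\qquad B_{\ell+1}=B_\ell^{g_\ell}.$$
Let $L\ge1$ be least with $B_{L+1}\ge n$. Then $L\le g+1+\log_g\log_2n$.

We have $B_{\ell+1}\ge B_\ell^2$ and $P_\ell\le140(\ell+1)$. So for large $B$, any fixed polynomial in $\ell$ and $P_\ell$ is smaller than any fixed positive power of $B_\ell$, uniformly in $\ell$, $n$ and $K$. We use this without further comment.

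### 4.1 Cells and their leaders

For each bucket, first measure a combination of its entries with independent $\mathcal N(0,1)$ weights. If the result is zero, the bucket *retires*, meaning that it takes no further part. Almost surely this happens only when all its entries vanish.

Otherwise, let $x_i$ be $s_i$ divided by the absolute value of that result and multiplied by an independent uniform sign. Any linear form in the $x_i$ can be measured. Within one bucket, $1/\|\mathbf x\|$ is the absolute value of a standard Gaussian. Hence $\mathbb P[\|\mathbf x\|>z]\le1/z$.

Give each coordinate independent *digits* $h_{\ell,p}(i)$, for $1\le\ell\le L$ and $1\le p\le P_\ell$. They are uniform on $\{0,1/B_\ell,\dots,1-1/B_\ell\}$. Put $h_{\ell,0}(i)=1$.

A *cell of level $\ell$* is the set of coordinates in a bucket that have prescribed digits at all levels below $\ell$. The only cell of level 1 is the bucket itself. For a cell $T$ of level $\ell\le L$, put
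$$X_p(T)=\sum_{i\in T}h_{\ell,p}(i)\,x_i,\qquad 0\le p\le P_\ell .$$
We call $A(T)=X_0(T)$ its *amplitude*. The *leader* of a nonempty cell is its coordinate with the largest $|s_i|$, ties being broken by index.

Level $\ell$ of a bucket is *clean* if every nonempty cell $T$ of that level, with leader $i$, satisfies
$$|X_p(T)-h_{\ell,p}(i)\,x_i|\le B_\ell^{-33}\qquad\text{for }0\le p\le P_\ell .$$
Set $\kappa=B^{-35}$.

**Lemma 5 (Cells are close to their leaders).** *Fix a bucket with a nonzero entry and a level $\ell\le L$. Each of the following holds with probability at least $1-2/B_\ell$.*

*(a) Level $\ell$ is clean, provided that $\ell\ge2$ or that some coordinate $\kappa$-dominates the bucket.*

*(b) For a given $\ell'<\ell$, all cells $T$ of level $\ell'$ satisfy $\max_p|X_p(T)|\le B_\ell^2$.*

*Proof.* Except with probability $1/B_\ell$ we have $\|\mathbf x\|\le B_\ell$. Condition on Gaussian weights for which this holds.

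For (b), averaging over the signs gives $\mathbb E\sum_{T,p}X_p(T)^2\le(P_{\ell'}+1)B_\ell^2$. Markov's inequality concludes.

For (a) with $\ell\ge2$, fix the digits and let $i$ be the leader of $T$. The fourth moment of $X_p(T)-h_{\ell,p}(i)x_i$ over the signs is at most
$$3\Big(\sum_{j\in T\setminus\{i\}}x_j^2\Big)^2\le3\sum_{j\ne j'\in T}x_j^2x_{j'}^2,$$
because $x_j^4\le x_j^2x_i^2$. Two given coordinates share a cell of level $\ell$ with probability at most $B_{\ell-1}^{-P_{\ell-1}}=B_\ell^{-140}$. Sum over $T$ and $p$, and apply Markov's inequality. The level fails to be clean with probability at most $3(P_\ell+1)B_\ell^{4+132-140}\le1/B_\ell$.

For $\ell=1$ and a dominated bucket, the second moment gives the bound $(P_1+1)\kappa^2B^{2+66}\le1/B$. ∎

These events concern all cells at once. They therefore apply however the current cell was chosen.

### 4.2 The schedule

At level $\ell$, a bucket holds a cell $T$. It will receive an approximation $\widetilde A$ of $A(T)$, and it retires if $|\widetilde A|<1/B_\ell$. Otherwise it will receive approximations $\widetilde X_p$ of $X_p(T)$ for $1\le p\le P_\ell$. It rounds each $\widetilde X_p/\widetilde A$ to the nearest digit $\widehat h_p$, and moves to the subcell with these digits. If it reaches a cell of level $L+1$ with exactly one element, it returns that element.

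It remains to supply the approximations with few measurements. Cut the levels $1,\dots,L$ into *phases* of $d$ consecutive levels. Cut the phases into *epochs* of $g$ consecutive phases. The last phase and epoch may be shorter. Epochs are run one after another.

If $\bar\ell$ is the highest level in the phase of $\ell$, put $w_\ell=2^{\bar\ell-\ell}$. Then
$$w_{\ell+1}+\dots+w_{\bar\ell}=w_\ell-1. \tag{10}$$

Number the buckets $1,\dots,K$. Within an epoch, bucket $u$ enters the first level at time $u$. It spends time $w_\ell$ at level $\ell$, and it enters the next level of the epoch at the moment it leaves. At any time, at most one bucket enters a given level and at most one leaves it.

At each integer time $t$ we perform four operations in order. In the sums, $T_\ell$ is the cell of the bucket concerned at level $\ell$, and absent or retired buckets are omitted.

1. **Read amplitudes.** A bucket leaving level $\ell$ took part in an amplitude measurement $y$ at time $t-w_\ell$, in operation 4. It computes
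$$\widetilde A=B_\ell^{-32}\Big(y-\sum_{\ell'>\ell}B_{\ell'}^{32}\widehat A_{\ell'}\Big).$$
Here $\widehat A_{\ell'}$ is the closing value, for this phase, of the bucket that occupied level $\ell'$ in $y$. Closing values are defined in operation 3. The bucket retires if $|\widetilde A|<1/B_\ell$.

2. **Measure and read digits.** For each $1\le p\le140g$, measure
$$y_p=\sum_\ell B_\ell^{12}X_p(T_\ell).$$
The sum runs over all buckets now leaving a level $\ell$ with $P_\ell\ge p$. Read from the highest level down:
$$\widetilde X_{\ell,p}=B_\ell^{-12}\Big(y_p-\sum_{\ell'>\ell}B_{\ell'}^{12}\,\widetilde A_{\ell'}\,\widehat h_{\ell',p}\Big).$$

3. **Close.** Consider a bucket that has just retired, or has just left the highest level of a phase. It measures $A(T)$ on its own, where $T$ is the cell it held at that level. The result is its *closing value* $\widehat A$ for the phase.

4. **Measure amplitudes.** For each phase separately, measure
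$$y=\sum_\ell B_\ell^{32}A(T_\ell).$$
The sum runs over the buckets now entering a level of that phase.

By (10), every closing value needed in operation 1 was measured by time $t-1$. The procedure is therefore a valid adaptive strategy.

An epoch lasts at most $K+g2^d\le5K$ time units, since $g\le2\sqrt K$ and $2^d\le2\sqrt K$. Operations 2 and 4 use at most $141g$ measurements per time unit. Operation 3 uses at most $gK$ per epoch. There are $\lceil L/(gd)\rceil$ epochs, so the total is
$$O\big(K(g+L/d)\big)=O\Big(Kg+\frac{K\ln\ln n}{\ln g\,\ln2K}\Big)=O(\Psi(n,K)).$$
The last step uses $g\le2\sqrt\Lambda$ and $\ln g\asymp\ln(2\min\{K,\Lambda\})$.

### 4.3 Probability of error

Say that a bucket *fails at level $\ell$* if it reaches that level, with cell $T$, and one of the following occurs:

- its level $\ell$ is not clean;
- $|\widetilde A-A(T)|>B_\ell^{-13}$;
- it does not retire, and it does not decode the digits of the leader of $T$.

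Fix a bucket $u$ and a level $\ell$. Its *partners* are the pairs $(u',\ell')$ scheduled to share its amplitude measurement or its digit measurements. The schedule is deterministic, and there are at most two partners at each level. Suppose that:

(i) level $\ell$ of $u$ is clean;

(ii) each partner with $\ell'<\ell$ satisfies the bound of Lemma 5(b);

(iii) for each partner with $\ell'>\ell$, bucket $u'$ fails at no level $\ge\ell'$.

We show that $u$ does not fail at level $\ell$.

Consider a higher partner present in the amplitude measurement. By (iii), its closing value is the amplitude either of the same cell or of a later cell with the same leader. Both levels are clean, so $|\widehat A_{\ell'}-A(T_{\ell'})|\le2B_{\ell'}^{-33}$. Together with (ii), this gives
$$|\widetilde A-A(T)|\le B_\ell^{-32}\Big(B_\ell^2\sum_{\ell'<\ell}B_{\ell'}^{32}+\sum_{\ell'>\ell}\frac2{B_{\ell'}}\Big)\le B_\ell^{-32}(2B_\ell^{18}+1)\le B_\ell^{-13}.$$

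If $u$ does not retire, $T$ is therefore nonempty. Let $i$ be its leader. By (iii), each higher partner present in a digit measurement satisfies
$$|\widetilde A_{\ell'}\widehat h_{\ell',p}-X_p(T_{\ell'})|\le3B_{\ell'}^{-13}.$$
The same calculation as before then gives
$$|\widetilde X_p-X_p(T)|\le B_\ell^{-12}(2B_\ell^8+1)\le B_\ell^{-3}.$$
By (i), it follows that $|\widetilde X_p-h_{\ell,p}(i)\widetilde A|\le2B_\ell^{-3}$. Since $|\widetilde A|\ge1/B_\ell$, the ratio $\widetilde X_p/\widetilde A$ is within $2B_\ell^{-2}$ of $h_{\ell,p}(i)$. Rounding recovers the digit, so $u$ does not fail.

Let $f_\ell$ be the largest probability of failure at level $\ell$ over all buckets, with $f_\ell=0$ for $\ell>L$. Lemma 5 and a union bound over (i)–(iii) give, for $\ell\ge2$,
$$f_\ell\le\frac{4\ell+2}{B_\ell}+2\sum_{\ell'>\ell}\ell'f_{\ell'}. \tag{11}$$
Since $B_{\ell+1}\ge B_\ell^2$, downward induction yields $f_\ell\le B_\ell^{-2/3}$ for $\ell\ge2$. For a dominated bucket, Lemma 5(a) also covers level 1. Its probability of failure there is thus at most $B^{-2/3}$.

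Finally, suppose that $i$ $\kappa$-dominates its bucket. Except with probability $O(B^{-2/3})$, three things hold:

- the bucket never fails;
- $|x_i|\ge2/B$, because $|x_i|\ge\|\mathbf x\|/2$ and $1/\|\mathbf x\|$ is the absolute value of a standard Gaussian;
- $i$ is alone in its cell of level $L+1$, because $nB_{L+1}^{-140}\le1/B$.

On these events, induction on $\ell$ shows that $i$ leads the current cell and that $|\widetilde A|\ge2/B-2B_\ell^{-13}\ge1/B_\ell$. The bucket never retires, and it returns $i$. Taking $B$ large proves Lemma 2. ∎

## 5 Masking by unknown amplitudes

We return to model (7) and the notation of section 3.3. Both proofs use one observation. An event defined from $\Gamma_j$ and $D_j$ is independent of whether $j\in H$. Counting such events only for $j\in H$, or only for $j\notin H$, therefore halves their expected number.

### Proof of Lemma 3

Fix all the random variables. Let $V(t)$ be the matrix with columns $\mathbf v_j$, $j\in H$, and put $M(t)=I+V(t)^{\mathsf T}V(t)$. The Schur complement and Woodbury formulas give
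$$\big(M(t)^{-1}\big)_{jj}=\frac1{1+\Gamma_j(t)},\qquad j\in H .$$

Let $E$ be the diagonal matrix with entries $k(1+D_j(t_0))$, $j\in H$. A positive semidefinite matrix of size at most $k$ is bounded by $k$ times its diagonal, so $M(t_0)\preceq E$. The difference $M(t_1)-M(t_0)$ is positive semidefinite and has rank at most $t_1-t_0$.

Let $\Pi$ be the orthogonal projection onto the range of $E^{-1/2}(M(t_1)-M(t_0))E^{-1/2}$. Then
$$M(t_1)^{-1}\succeq E^{-1/2}(I-\Pi)E^{-1/2}.$$
Comparing diagonal entries, an exposed spike $j\in H$ must have $\Pi_{jj}>1/2$. Since $\operatorname{Tr}\Pi\le t_1-t_0$, there are at most $2(t_1-t_0)$ such spikes. The observation above finishes the proof. ∎

### Proof of Lemma 4

Condition on $H$ and on the positions $J_i$, $i\in H$. Their amplitudes remain unknown and will be treated as noise.

**Whitening.** Let $C$ be the lower triangular Cholesky factor of $I+\sum_{i\in H}\mathbf v_i\mathbf v_i^{\mathsf T}$. Its first $t$ rows depend only on $\boldsymbol\phi_1,\dots,\boldsymbol\phi_t$, and hence only on $Y_1,\dots,Y_{t-1}$. Put $\widetilde{\mathbf Y}=C^{-1}\mathbf Y$. The first $t$ entries of $\widetilde{\mathbf Y}$ and of $\mathbf Y$ determine each other.

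For $j\notin H$, let $w_t(j,i)$ be entry $t$ of the vector $C^{-1}(\mu\phi_s(j,i))_s$. It is a function of $\widetilde Y_1,\dots,\widetilde Y_{t-1}$. We have
$$\widetilde Y_t=\sum_{j\notin H}U_jw_t(j,J_j)+\xi_t,\qquad \Gamma_j(t)=\sum_{s\le t}w_s(j,J_j)^2\quad(j\notin H). \tag{12}$$

Given $(J_j,U_j)_{j\notin H}$, the $\xi_t$ are i.i.d. $\mathcal N(0,1)$. Indeed, they are the standardized innovations of the Gaussian regression $\sum_{i\in H}U_iv_{t,i}+Z_t$. Its regressors are determined by the past, so its one-step conditional laws are those of a fixed design.

**A change of measure.** Let $F_j$ be the indicator of the event counted in the lemma. When $F_j=1$, the position $J_j$ belongs to $\mathcal A_{j,T_j}$, where
$$\mathcal A_{j,t}=\Big\{i:\ \mu^2\sum_{s\le t}\phi_s(j,i)^2>e^{\beta'}\Big\}.$$
This set is determined before observation $t$. Since the rows have unit norm,
$$|\mathcal A_{j,t}|\le m\mu^2e^{-\beta'}\le Ne^{-\beta'/2}. \tag{13}$$

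Let $\mathsf P$ be the law of $\big((T_j,F_j,J_j,U_j)_{j\notin H},\widetilde{\mathbf Y}\big)$. Under $\mathsf P$, the labels $(T_j,F_j)$ are functions of the other variables.

We define a second law $\mathsf Q$ on the same space. Draw the labels independently and uniformly from $\{1,\dots,m,\infty\}\times\{0,1\}$. Draw the $U_j$ independently from $\mathcal N(0,1)$. Then, for $t=1,\dots,m$:

1. For each $j$ with $T_j=t$, draw $J_j$ uniformly from $\mathcal A_{j,t}$ if $F_j=1$ and this set is nonempty. Otherwise draw it uniformly from its block.
2. Put $\widetilde Y_t=\sum_{j\notin H,\,T_j\le t}U_jw_t(j,J_j)+r_t$, where $r_t$ is an independent standard Cauchy variable.

At the end, draw the remaining $J_j$ uniformly from their blocks.

By (12) and (13), $\mathsf P$-almost surely,
$$\ln\frac{d\mathsf P}{d\mathsf Q}\le k\ln(2m+2)-\frac{\beta'}2\sum_{j\notin H}F_j+\sum_{t=1}^m\big(1+\ln(1+r_t^2)\big). \tag{14}$$
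Under $\mathsf P$ the residual is $r_t=\xi_t+\sum_{j\notin H,\,T_j>t}U_jw_t(j,J_j)$. Each spike in this sum has $G_j(t)\le\beta$, so $w_t(j,J_j)^2\le e^{g_t(\beta)}$. Hence
$$\mathbb E\ln(1+r_t^2)\le\mathbb E\,g_t(\beta)+\mathbb E\ln\Big(1+\Big(|\xi_t|+\sum_{j\notin H}|U_j|\Big)^2\Big)\le\mathbb E\,g_t(\beta)+\ln\big(1+(k+1)^2\big).$$

The expectation of the left side of (14) is a relative entropy, so it is non-negative. Since $k\le m$ and $\ln m=o(\beta_0)$, for large $n$ we obtain
$$\frac{\beta'}2\,\mathbb E\sum_{j\notin H}F_j\le\sum_{t=1}^m\big(\beta_0+\mathbb E\,g_t(\beta)\big).$$
Averaging over the conditioning and applying the observation at the start of this section proves the lemma. ∎
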